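# Recovering the determinant of a random unitary matrix from an incomplete spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $r$ of the $n$ eigenvalues of a Haar-distributed unitary matrix are discarded uniformly at random. We show that the determinant can be estimated from the others with vanishing mean square error if and only if $r=o(\sqrt{\log n})$, and we describe the transition exactly. If $r/\sqrt{\pi\log n}\to a\in(0,\infty)$, the conditional expectation of the determinant converges in distribution to the law with density $\frac a\pi(1-|z|^2)^{a-1}$ on the unit disc. The least mean square error tends to $a/(1+a)$, both for the determinant and for the trace. In the same regime, the total variation distance between the laws of the retained eigenvalues when $r-1$ and when $r$ are missing tends to $a^ae^{-a}/\Gamma(a+1)$.

**AMS subject classifications.** 15B52, 60B20, 60G57, 42C05.

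## 1 Introduction

Randomly incomplete spectra were introduced by Bohigas and Pato [3] as a model for missing levels in nuclear physics. For Haar-distributed unitary matrices, gap probabilities and linear statistics of such spectra have been studied by Charlier and Claeys [6] and by Berggren and Duits [2]. Claeys and Glesner [8] describe the conditional law of the unobserved points of a determinantal process. They also strengthen the number rigidity of the sine process [12], according to which the number of points removed from a bounded interval can be read from those that remain.

Our question comes from the algorithm of Fasi and Robol [11]. It takes a number $\xi$ of modulus one and samples the eigenvalues of a Haar-distributed $U\in U(n)$ conditioned on $\det U=\xi$. The choice $\xi=1$ gives $SU(n)$. The whole output returns $\xi$, but a single eigenvalue says almost nothing about it, because its density is within $O(1/n)$ of the uniform one [18]. How many eigenvalues, chosen at random, does it take to recover $\xi$?

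We show that it takes all but $o(\sqrt{\log n})$ of them. Let $X$ be what is left of the spectrum of a Haar-distributed $U\in U(n)$ after $r$ eigenvalues have been discarded uniformly at random. If $r/\sqrt{\pi\log n}\to a\in(0,\infty)$, then

$$\mathbb E\,\big|\det U-\mathbb E[\det U\mid X]\big|^2\longrightarrow\frac{a}{1+a},$$

and $|\mathbb E[\det U\mid X]|^2$ is asymptotically $\mathrm{Beta}(1,a)$. The same window governs the estimation of the trace and the detection of one further missing eigenvalue. To the best of our knowledge, neither the threshold nor the limit laws were known.

The scale has a simple heuristic explanation. Dividing the characteristic polynomial by $z-y$, where $y$ is an eigenvalue, typically creates a tall peak near $y$, and the peak reveals where the missing eigenvalue was. The logarithm of its relative mass behaves like the maximum of a Brownian motion with final variance $2\log n$. That maximum has density $1/\sqrt{\pi\log n}$ at zero, so only about one eigenvalue in $\sqrt{\pi\log n}$ is hard to put back.

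In Section 2 we reduce all these questions to the norms of two orthogonal polynomials, which are monotone functions of the discarded set. In Section 3 we show that the squared modulus of the characteristic polynomial converges to critical Gaussian multiplicative chaos. Convergence is known for subcritical exponents [22, 17, 15], and for the critical derivative martingale built from the Szegő recurrence [16]. We need a deterministic normalization of the polynomial itself, and we derive it by the usual barrier and second moment method [10, 17]. Chaos also enters the study of how many points can be removed from the sine process before it ceases to be a uniqueness set [5, 4].

The main step is in Sections 4 and 5. If the discarded eigenvalues are selected with a suitable weight, then a theorem of Chhaibi and Najnudel [7] gives the two norms an explicit limit law. We embed this weighted selection in a uniform one. This yields a stochastic inequality, which the exact identities of Section 2 force to be an equality.

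We close this section with our notation. The unit circle is $\mathbb T$, and $dz$ is its normalized arc length. The total mass of a measure $w$ is $|w|$, and $w^R$ is its $R$-fold product. We write $\Delta(y)=\prod_{i<j}(y_i-y_j)$, $P_S(z)=\prod_{x\in S}(z-x)$, and

$$N=\sqrt{\pi\log n}.$$

The variables $\gamma_a$ and $\mathbf e$ are independent, the first gamma distributed with shape $a$ and unit scale, the second standard exponential. The letter $C$ denotes constants that may change from line to line, and $n$ is assumed large in all estimates.

## 2 Incomplete spectra and orthogonal polynomials

Let $w$ be a finite measure on $\mathbb T$ with infinite support, and let $\Phi_j$ be its monic orthogonal polynomials. The number $h_j(w)=\int|\Phi_j|^2dw$ is the least squared norm of a monic polynomial of degree $j$. It is a continuous function of finitely many moments of $w$. We recall from [20] that

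$$D_R(w):=h_0\cdots h_{R-1}=\frac1{R!}\int|\Delta(y)|^2\,dw^R(y),\qquad \frac{h_R}{h_{R-1}}=1-|\Phi_R(0)|^2. \tag{2.1}$$

By Heine's formula, $\Phi_R(z)$ is the mean of $\prod_i(z-y_i)$ under the probability measure $|\Delta|^2dw^R/(R!\,D_R)$.

The spectrum $Z$ of a Haar-distributed $U\in U(n)$ has density $|\Delta|^2/n!$. Let $Y$ be a uniformly random $r$-subset of $Z$, with $1\le r<n$. Put $X=Z\setminus Y$ and $k=n-r$, and denote the law of $X$ by $\mu_{k,n}$. For $S\subset Z$ define

$$W_S=\frac Nn|P_{Z\setminus S}(z)|^2dz,\qquad u(S)=\frac1{h_{|S|-1}(W_S)},\qquad v(S)=h_{|S|}(W_S),$$

with $u(\emptyset)=0$ and $W=W_\emptyset$. Note that $u(Y)$ and $v(Y)$ are functions of $X$.

**Lemma 2.1.** *The function $u(S)$ is nondecreasing in $S$, and $v(S)$ is nonincreasing. Moreover,*

$$\frac{d\mu_{k,n-1}}{d\mu_{k,n}}=\frac Nr\,u(Y),\qquad \mathbb E\,u(Y)=\frac rN,\qquad \mathbb E\,v(Y)=\frac{(n+1)N}{n(r+1)}, \tag{2.2}$$

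$$1-\big|\mathbb E[\det U\mid X]\big|^2=\operatorname{Var}(\operatorname{tr}U\mid X)=u(Y)\,v(Y). \tag{2.3}$$

*Proof.* The numbers $1/u(S)$ and $v(S)$ are the minima of $\frac Nn\int|f|^2dz$ over the monic polynomials $f$ that vanish on $Z\setminus S$ and have degree $n-1$ and $n$, respectively. This gives the monotonicity.

Let $w=|P_X|^2dz$. By (2.1), the density of $X$ is $(r!/n!)|\Delta(X)|^2D_r(w)$. The likelihood ratios of $\mu_{k,n-1}$ and $\mu_{k,n+1}$ with respect to $\mu_{k,n}$ are therefore $n/(rh_{r-1}(w))$ and $(r+1)h_r(w)/(n+1)$. Both have mean one, which proves (2.2).

Given $X$, the set $Y$ has law $|\Delta|^2dw^r/(r!\,D_r)$. Heine's formula at $z=0$ and (2.1) give the identity for the determinant. This conditional law is determinantal, and its kernel is the projection $\Pi$ onto the polynomials of degree less than $r$ in $L^2(w)$. The variance of the sum of its points is thus $\|(I-\Pi)z\Pi\|_{\mathrm{HS}}^2$. Since $(I-\Pi)z\Phi_j$ vanishes for $j<r-1$ and equals $\Phi_r$ for $j=r-1$, the variance is $h_r/h_{r-1}$. ∎

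Two more facts will be used repeatedly. Let $\nu=\frac Nn\sum_{y\in Z}\delta_y$, let $\nu^{(R)}$ be the restriction of $\nu^R$ to tuples of distinct points, and write $S=\{y_1,\dots,y_R\}$. Separating $R$ variables in the density of $Z$ gives, for $F\ge0$,

$$\mathbb E\int F(W_S,y)\,d\nu^{(R)}(y)=\mathbb E\int F(w,y)\,|\Delta(y)|^2\,dw^R(y). \tag{2.4}$$

Here $w=\frac Nn|P_{Z'}|^2dz$, where $Z'$ is the spectrum of a Haar-distributed matrix of order $n-R$.

Next, put $m(y)=|W_{\{y\}}|$ for $y\in Z$, and note that $m(y)\ge|W|/4$. The polynomials $\prod_{l\ne i}(z-y_l)$ have squared norms $m(y_i)$ in $L^2(W_S)$. Their coefficient matrix has a determinant of modulus $|\Delta(y)|$. Hadamard's inequality for their Gram matrix reads

$$|\Delta(y)|^2D_R(W_S)\le m(y_1)\cdots m(y_R). \tag{2.5}$$

## 3 The characteristic polynomial and critical chaos

For a sequence $(p_j)$ and an integer $t\ge0$, let

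$$\varphi_t(z)=-2\operatorname{Re}\sum_{j\le e^t}\frac{p_jz^{-j}}j,\qquad H_t=\sum_{j\le e^t}\frac1j,\qquad C_t(z,z')=2\sum_{j\le e^t}\frac{\operatorname{Re}(z/z')^j}{j}.$$

In the *unitary model*, $p_j=\operatorname{tr}U^j$. In the *Gaussian model*, $p_j=g_j$, where the $g_j$ are independent circular complex Gaussians with $\mathbb E|g_j|^2=j$. There $\varphi_t$ has covariance $C_t$ and independent increments in $t$. With $\delta=|z-z'|$, we have the classical bounds

$$-2\le C_t\le 2\log(1/\delta)+C,\qquad C_t=2\log(1/\delta)+O(e^{-t}/\delta). \tag{3.1}$$

### 3.1 Known results

In the Gaussian model, $\sqrt{\pi t}\,e^{\varphi_t-H_t}dz$ converges weakly in probability to a random measure $M$ [14, Theorem 1.3]. By [19, Theorem 2.5 and Section 3] and [1], $M$ is one half of the critical chaos as normalized in [7]. Theorem 2.1 of [7] then states that the ratios $h_{j+1}(M)/h_j(M)$ are independent $\mathrm{Beta}(j+1,1)$ variables, and that $jh_j(M)\to1$. Equivalently,

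$$1/h_0(M)<1/h_1(M)<\cdots\quad\text{are the arrival times of a Poisson process of rate one.} \tag{3.2}$$

The first $R+1$ arrival times have density $e^{-x_R}$ on $0<x_0<\dots<x_R$. Integrating out $x_0,\dots,x_{R-2}$, we obtain for $R\ge1$, $\eta>0$, $b=R\eta$ and $F\ge0$

$$R!\,\mathbb E\Big[D_R(M)^{1-\eta}F\Big(\frac1{h_{R-1}(M)},h_R(M)\Big)\Big]=\frac{\Gamma(1+b)}{\eta^R}\,\mathbb E\,F\Big(\gamma_b,\frac1{\gamma_b+\mathbf e}\Big). \tag{3.3}$$

We use three further results. First, a polynomial of degree at most $K$ in the $p_j$ and $\overline{p_j}$ with $j\le n/K$ has the same mean in the two models [9]. Second, if $f$ is real and smooth with mean zero, then

$$\mathbb E\exp\sum_{x\in Z}f(x)\le\exp\sum_{j\ge1}j|\hat f_j|^2, \tag{3.4}$$

because the Toeplitz determinants on the left increase to their strong Szegő limit [20]. Third, suppose that $(B_t)$ has independent centered Gaussian steps with variances in $[1/20,20]$. Then for $x\ge1$ we have the ballot estimate [13, Probability Result 1]

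$$\mathbb P\big(B_t-B_0\ge-x-10\log t\ \text{ for }1\le t\le l\big)\le Cx/\sqrt l. \tag{3.5}$$

### 3.2 Comparing the two models

Let $K$ be the even integer nearest to $\exp((\log n)^{1/10})$, and set

$$T=\lfloor\log(n/K)\rfloor,\qquad s=4\lfloor(\log n)^{1/20}\rfloor,\qquad\varepsilon=K^{-1/10}.$$

Thus $\varepsilon e^{Cs}$ decays faster than any power of $N$. In the Gaussian model we define $W=Ne^{\varphi_T-H_T}dz$, so that $W\to M$.

For $R\in\{0,1,2\}$ we introduce a law $\mathbb P_R$ for the model together with $R$ marked points $y_i$.

- In the unitary model, $\mathbb P_R$ has density $|\Delta(y)|^2\prod_i|P_Z(y_i)|^2/\prod_{i=1}^R(n+i)$ with respect to the law of $Z$ times $dy$.
- In the Gaussian model, the $y_i$ are independent and uniform, and $p_j=g_j-\sum_iy_i^j$. Given $y$, this is the tilt by $\exp\sum_i\varphi_T(y_i)$, as far as the indices $j\le e^T$ are concerned.

**Lemma 3.1.** *The two laws $\mathbb P_R$ can be coupled so that, outside an event of probability $C\varepsilon$, all the variables $y_i$, $p_j$ $(j\le e^s)$ and $\varphi_t(y_i)$ $(t\le T)$ differ by at most $C\varepsilon$.*

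*Proof.* In the unitary model, $Z^+=Z\cup\{y_i\}$ is a Haar spectrum of order $n+R$, and $y$ is a uniform sample from it without replacement. With the superscript $+$ referring to $Z^+$, we have

$$p_j=p_j^+-\sum_iy_i^j,\qquad\varphi_t(y_i)=\varphi_t^+(y_i)+\sum_lC_t(y_i,y_l).$$

The same formulas hold in the Gaussian model with $p_j^+=g_j$.

Take independent uniform angles $\theta_i\in(0,2\pi)$. Let $y_i$ be the point of $Z^+$ whose argument has rank $\lceil(n+R)\theta_i/2\pi\rceil$. Two ranks coincide with probability $O(1/n)$. The number of eigenvalues in an arc has variance $O(\log n)$, so $|\arg y_i-\theta_i|\le K^{1/2}/n$ outside an event of probability $O(\log n/K)$. The correction terms above are $Ce^T$-Lipschitz in $y$, and the derivative of $\varphi_t^+$ at any point has $L^2$ norm $O(e^t)$. By Markov's inequality, we may replace $y_i$ with $e^{i\theta_i}$ within the permitted errors.

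It remains to couple, for fixed $\theta$, the real vector $V$ formed by the $p_j^+$ and the $\varphi_t^+(e^{i\theta_i})$ with its Gaussian counterpart $V'$. The dimension $d$ and the norm $\lambda$ of the covariance matrix are $K^{o(1)}$, and the moments agree up to degree $K$. Hence the characteristic functions differ at $x$ by at most

$$2\,\mathbb E|x\cdot V'|^K/K!\le2(e\lambda|x|^2/K)^{K/2},$$

which is below $e^{-K}$ for $|x|\le K^{1/3}$.

Add to each vector an independent centered Gaussian with covariance $K^{-1/2}I_d$. Splitting the Fourier inversion integral at $|x|=K^{1/3}$ shows that the resulting densities differ everywhere by at most $(CK^{1/4})^de^{-K^{1/6}/4}$. Both laws give mass $1-O(1/K)$ to $[-K,K]^d$, so their total variation distance is $O(1/K)$. We take a maximal coupling and remove the noise, whose entries are all below $\varepsilon$ with probability $1-O(1/K)$. ∎

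Put $B_t(z)=2H_t-\varphi_t(z)$. Under the Gaussian law $\mathbb P_1$, the process $B_t(y_1)$ is a centered Gaussian walk to which (3.5) applies. For $L\ge1$ and $0<\delta\le2$, define

$$\mathcal E_L=\{B_t(z)\ge-L-4\log(t+2)\text{ for all }z\in\mathbb T,\ t\le T\},\qquad \Xi_\delta(w)=\iint_{|y-y'|\le\delta}|y-y'|^2\,dw^2.$$

**Lemma 3.2.** *Let $0<q<1$. In both models, $\mathbb P(\mathcal E_L^c)\le Ce^{-L/2}$ and $\mathbb E|W|^q\le C_q$. In the unitary model, $\mathbb E\,\Xi_\delta(W)^q\le C_q\delta^{q/2}$.*

*Proof.* Let $x=\max|\varphi_t|$, and suppose that $x\ge1$. By Bernstein's inequality, $|\varphi_t|\ge x-1$ on an arc of length $e^{-t}/(Cx)$. Since $\mathbb E\int\cosh\varphi_t\,dz\le e^{H_t}$ by (3.4), we get $\mathbb P(\max|\varphi_t|\ge x)\le Cxe^{2t-x}$ for every $x\ge1$. Summing over $t$ with $x=2H_t+L+4\log(t+2)$ proves the first claim.

Lemma 3.1 and (3.5) give

$$\mathbb E[|W|;\mathcal E_L]\le CN(L/\sqrt T+\varepsilon)\le CL.$$

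Likewise, $\mathbb E[\Xi_\delta(W);\mathcal E_L]$ is at most $CN^2$ times the $\mathbb P_2$-probability that $|y_1-y_2|\le\delta$ and that both walks $B_t(y_i)$ respect the barrier. If $\delta<N^{-4}$, we simply bound this probability by $C\delta$.

Otherwise we pass to the Gaussian model and fix $y_1,y_2$. By (3.1), each $B_t(y_i)$ is at most $2$ plus a centered walk. The covariances between these two centered walks are at most $c=C+2\log(2/|y_1-y_2|)$. Add to the two walks independent centered Gaussians of variance $c$; both are positive with probability $1/4$. By Slepian's inequality, the probability of staying above the barrier can only increase if we replace this pair with two independent walks to which one common Gaussian of variance $c$ is added. By (3.5), the probability is thus at most $C(L^2+c)/T$. Integrating over $y$, we obtain in both cases

$$\mathbb E[\Xi_\delta(W);\mathcal E_L]\le CL^2\delta^{1/2}.$$

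For any $A\ge0$, Hölder's inequality gives $\mathbb EA^q\le\sum_{L\ge1}\mathbb E[A;\mathcal E_L]^q\,\mathbb P(\mathcal E_{L-1}^c)^{1-q}$, with $\mathcal E_0=\emptyset$. The moment bounds follow. ∎

**Lemma 3.3.** *In the unitary model, $W$ converges in distribution to $M$.*

*Proof.* It suffices to consider $\int f\,dW$ for a Lipschitz function $f\ge0$. Let $\chi(z)$ be the point of $[0,1]$ nearest to $\min_{s/4\le t\le T}(B_t(z)-t^{1/4})$. Define

$$\psi=\frac{\chi|P_Z|^2}{n+1}\quad\text{(unitary model)},\qquad\psi=\chi e^{\varphi_T-H_T}\quad\text{(Gaussian model)},\qquad A=\int f\psi\,dz.$$

*The cutoff is harmless.* We claim that $\mathbb E[\int(1-\chi)dW;\mathcal E_L]\to0$ for each $L$, in both models. By Lemma 3.1, it is enough to show that the following event has probability $o(T^{-1/2})$: the Gaussian walk stays above $-L-1-4\log(t+2)$ until time $T$, and $B_t<t^{1/4}+2$ for some $t\in[s/4,T]$.

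Let $\tau$ be the first such time, and put $T_1=\lfloor T-T^{3/4}\rfloor$. Apply (3.5) before and after $\tau$. The part of the event on which $l\le\tau<2l$ and $\tau\le T_1$ has probability at most

$$C_L\,l^{-1/2}\,l^{1/4}\,\big(T-\min(2l,T_1)\big)^{-1/2}.$$

The sum over dyadic $l\ge s/4$ is $O(s^{-1/4}T^{-1/2}+T^{-5/8})$.

If $\tau>T_1$, then either $|B_{T_1}|\le T^{2/5}$, or the walk moves by $T^{2/5}/2$ during $[T_1,T]$. This has probability $o(1)$ conditionally on the walk up to time $T/2$. The barrier is respected up to that time with probability $O(T^{-1/2})$, and the claim follows. By Lemma 3.2, $\int f\,dW-NA\to0$ in probability in both models.

*Nearby points.* Let $\delta=|z-z'|\le e^{-s/4}$ and $t=\min(T,\lfloor\log(1/\delta)\rfloor)$. Then $\chi(z)\le\exp(2H_t-\varphi_t(z)-t^{1/4})$. With $\rho=1-1/n$ we also have

$$|P_Z(z)|^2\le4\exp\Big(-2\operatorname{Re}\sum_{j\ge1}\rho^jp_jz^{-j}/j\Big),$$

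because $|1-\rho x|^2\ge\rho|1-x|^2$ on $\mathbb T$. We apply (3.4), whose exponent in this case is

$$\sum_{j\ge1}\frac1j\Big|\rho^j\big(1+(z/z')^j\big)-\mathbf 1_{j\le e^t}\Big|^2\le2\log n+2\log\min(n,1/\delta)-3t+C.$$

We find that

$$\mathbb E\,\psi(z)\psi(z')\le C\min(n,1/\delta)^2e^{-t-t^{1/4}}.$$

Direct calculation gives the same bound in the Gaussian model. These pairs therefore contribute to $\mathbb EA^2$ at most $C\sum_{t\ge s/4}e^{-t^{1/4}}+CKe^{-T^{1/4}}=o(N^{-2})$.

*Distant points.* In the Gaussian model, let $\bar A$ be the conditional expectation of $A$ given $(p_j)_{j\le e^s}$. Let $\delta\ge e^{-s/4}$, and tilt the remaining variables by $e^{\varphi_T(z)+\varphi_T(z')}$. The steps of $B_t(z)$ and $B_t(z')$ at a time $t>s$ then have means and mutual covariance $O(e^{-t}/\delta)$. They can be coupled with the steps of two independent centered walks, with total $L^1$ error $O(e^{-s}/\delta)$.

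The cutoff $\chi$ is Lipschitz in the path, and $C_T-C_s=O(e^{-s}/\delta)$. Hence the conditional covariance of $\psi(z)$ and $\psi(z')$ is at most

$$Ce^{\varphi_s(z)+\varphi_s(z')-2H_s}\,e^{-s}/\delta.$$

Its mean is at most $Ce^{-s}\delta^{-3}\le Ce^{-s/4}$. Together with the bound for nearby points, this shows that $\mathbb E(A-\bar A)^2=o(N^{-2})$ in the Gaussian model.

*Transfer.* Regard $\bar A$ as a function of $(p_j)_{j\le e^s}$, so that it is also defined in the unitary model. It is bounded and Lipschitz with constants $e^{Cs}$, since $\chi$ vanishes unless $B_s\ge0$. We have

$$\mathbb E\bar A^2=\mathbb E_0\bar A^2,\qquad\mathbb E[A\bar A]=\mathbb E_1[f(y_1)\chi(y_1)\bar A].$$

In $\mathbb EA^2$, insert a Lipschitz cutoff that vanishes for $\delta\le e^{-s/4}/2$ and equals one for $\delta\ge e^{-s/4}$. This changes the value by $o(N^{-2})$. The result is the $\mathbb P_2$-mean of the cutoff times $f(y_1)f(y_2)\chi(y_1)\chi(y_2)|y_1-y_2|^{-2}$, up to a factor $1+O(e^{s-T})$, in either model.

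By Lemma 3.1, each of the three moments differs between the models by $o(N^{-2})$. So $N(A-\bar A)\to0$ in probability in the unitary model too. By Lemma 3.1 with $R=0$, the variable $N\bar A$ has the same limit law in both models, namely that of $\int f\,dM$. ∎

For fixed $R$, Lemmas 3.2 and 3.3 also apply to the measure $w$ in (2.4), whose normalization differs by a factor $1+o(1)$.

## 4 Selecting eigenvalues with a weight

From now on we work in the unitary model. For $0<\eta\le1/40$, consider the measure

$$\sigma(dy)=\frac{m(y)^{-\eta}}{\Gamma(\eta)}\,\nu(dy).$$

By (2.4), $\mathbb E\int F(m)\,d\sigma=\mathbb E[|w|^{1-\eta}F(|w|)]/\Gamma(\eta)$. Section 3 thus gives

$$\mathbb E|\sigma|\to1,\qquad\lim_{x\to\infty}\limsup_{n\to\infty}\mathbb E\,\sigma(m>x)=0. \tag{4.1}$$

We shall draw about $1/\eta$ points from $\sigma$, so we need to know quite precisely how close it is to the uniform measure.

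**Lemma 4.1.** *The measures $\mathbb E\sigma^2$ on $\mathbb T^2$ have bounded mass as $n\to\infty$. Every subsequential weak limit $\kappa$ satisfies, with $C$ independent of $\eta$,*

$$\kappa(|y-y'|\le\delta)\le\iint_{|y-y'|\le\delta}dy\,dy'+C\eta^{3/2}\delta^{1/2},\qquad0<\delta\le2, \tag{4.2}$$

$$1\le|\kappa|\le1+C\eta^{5/2},\qquad\sum_{j\ge1}\frac1j\int(y/y')^j\,d\kappa\le C\eta^{3/2}. \tag{4.3}$$

*Proof.* The diagonal has $\mathbb E\sigma^2$-mass $\frac Nn\Gamma(\eta)^{-2}\mathbb E|w|^{1-2\eta}\to0$. By (2.4), (2.5), the bound $\Xi_\delta\le2D_2$, and Lemma 3.2, the shell $\delta/2<|y-y'|\le\delta$ has mass at most

$$C_\eta\,\delta^{-2\eta}\,\mathbb E\,\Xi_\delta(w)^{1-\eta}\le C_\eta\,\delta^{1/4}.$$

The total masses are therefore bounded, and $\kappa$ does not charge the diagonal. By rotation invariance, its marginals are multiples of $dy$.

Let $I,I'$ be closed arcs of normalized length $l$ at distance $d>0$, and put $q=1-\eta$. If $y\in I$, $y'\in I'$ and $S=\{y,y'\}$, then $m(y)\ge d^2W_S(I)$ and $m(y')\ge d^2W_S(I')$. Hence (2.4) yields

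$$\kappa(I\times I')\le\Gamma(\eta)^{-2}(d+4\pi l)^2d^{-4\eta}\,\mathbb E\big[M(I)^qM(I')^q\big]. \tag{4.4}$$

The passage to the limit is justified by Lemma 3.2, because $d^2w(I)w(I')\le D_2(w)$.

To decouple the two arcs we use Kahane's interpolation. In the Gaussian model, multiply the covariance between the restrictions of $\varphi_T$ to $I$ and $I'$ by $x\in[0,1]$. Let $\Psi(x)=\mathbb E[W(I)^qW(I')^q]$ for this field. Gaussian integration by parts gives

$$\Psi'(x)=q^2\,\mathbb E\Big[W(I)^{q-1}W(I')^{q-1}\iint_{I\times I'}C_T\,dW^2\Big]\le q^2\max_{I\times I'}C_T\cdot\Psi(x).$$

Integrating in $x$ and letting $n\to\infty$, we obtain from (3.1) and Lemma 3.2 that

$$\mathbb E\big[M(I)^qM(I')^q\big]\le d^{-2q^2}\big(\mathbb EM(I)^q\big)^2. \tag{4.5}$$

Next we show that, if $1/l$ is an integer, then

$$l^{-1}\,\mathbb EM(I)^q\le\Gamma(\eta)\big(1+C\eta^2l^{-1/10}\big). \tag{4.6}$$

Let $M_1(y)$ be the $M$-mass of the open arc with center $y$ and angular radius $\rho$, and let $M_2(y)=|M|-M_1(y)$. Take a uniformly rotated partition of $\mathbb T$ into $1/l$ equal arcs. The angular distance from a given point to the nearest endpoint is uniform on $(0,\pi l)$. So the left-hand side of (4.6) is at most the average over $\rho\in(0,\pi l)$ of $\mathbb E\int M_1^{-\eta}dM$.

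Put $\beta=1/40$ and $\beta'=(\eta+\beta)/(1-\beta)$. We have

$$M_1^{-\eta}-|M|^{-\eta}\le\eta M_1^{-\eta}\log(1+M_2/M_1)\le\frac\eta\beta M_1^{-\eta-\beta}M_2^\beta.$$

By (2.1), $\int M_2\,dM\le C\rho^{-2}D_2(M)$. Cutting $\mathbb T$ into $O(1/\rho)$ arcs shorter than $\rho$ and using concavity gives $\int M_1^{-\beta'}dM\le(C/\rho)^{\beta'}|M|^{1-\beta'}$. Hölder's inequality now yields

$$\int M_1^{-\eta}dM\le|M|^q+C\eta\,\rho^{-3\beta-\eta}\,h_0(M)^{1-\beta-\eta}h_1(M)^\beta.$$

By (3.2), $\mathbb E|M|^q=\Gamma(\eta)$ and $\mathbb E[h_0^{1-\beta-\eta}h_1^\beta]=\Gamma(1+\eta)/(\beta+\eta)\le C$. Since $3\beta+\eta\le1/10$ and $\Gamma(\eta)\ge1/(2\eta)$, this proves (4.6).

Cover the shell $\delta/2<|y-y'|\le\delta$ by squares $I\times I'$ from the partition with $1/l=\lceil1/(\eta^2\delta)\rceil$. Their total area exceeds that of the shell by $O(\eta^2\delta)$. The powers of $d$ in (4.4) and (4.5) combine to $d^{-2\eta^2}$. With (4.6), each square therefore has $\kappa$-mass at most $l^2(1+C\eta^{3/2}\delta^{-1/2})$. Summing over dyadic shells proves (4.2).

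If $g$ is decreasing and smooth on $(0,2]$ with $g(2)=0$, then (4.2) implies

$$\int g(|y-y'|)\,d\kappa\le\iint g(|y-y'|)\,dy\,dy'+C\eta^{3/2}\int_0^2\delta^{1/2}|g'(\delta)|\,d\delta. \tag{4.7}$$

On the other hand, (2.4), (2.5), Lemmas 3.2 and 3.3, and (3.3) with $R=2$ give

$$\int|y-y'|^{2\eta}d\kappa\le\frac{2\,\mathbb ED_2(M)^{1-\eta}}{\Gamma(\eta)^2}=\frac{\Gamma(1+2\eta)}{\Gamma(1+\eta)^2}=\iint|y-y'|^{2\eta}dy\,dy'.$$

Adding this to (4.7) with $g(\delta)=4^\eta-\delta^{2\eta}$ shows that $|\kappa|\le1+C\eta^{5/2}$. The bound $|\kappa|\ge1$ follows from (4.1).

Finally, (4.7) with $g(\delta)=\log(2/\delta)$ gives $-\int\log|y-y'|\,d\kappa\le C\eta^{3/2}$. The Fourier coefficients of $\kappa$ in (4.3) are nonnegative, being limits of $\mathbb E|\hat\sigma_j|^2$. By Abel summation, the series in (4.3) equals this integral. ∎

Now fix $b>0$ and take $\eta=b/R$ for a large integer $R$. In the rest of this section, and in Steps 1–3 of the proof of Theorem 5.1, the symbol $o(1)$ refers to the limit $n\to\infty$ followed by $R\to\infty$. For random quantities it is meant in probability. By (4.1) and (4.3),

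$$|\sigma|^R=1+o(1),\qquad\sqrt R\,\hat\sigma_j=o(1)\quad\text{for each }j\ge1. \tag{4.8}$$

Given $Z$, draw $y_1,\dots,y_R$ independently from $\sigma/|\sigma|$, and define

$$Q=2\eta\log|\Delta(y)|,\qquad G_j=\frac1{\sqrt R}\sum_iy_i^j,\qquad Q_J=-b\sum_{j\le J}\frac{|G_j|^2-1}j.$$

**Lemma 4.2.** *With probability $1-o(1)$, the points $y_i$ are more than $R^{-10}$ apart. Moreover, for every $x>0$,*

$$\lim_{J\to\infty}\limsup_{R\to\infty}\limsup_{n\to\infty}\mathbb P(|Q-Q_J|>x)=0.$$

*Proof.* We may work on the event $|\sigma|\ge1/2$. By (4.2), the separation fails with limiting probability $O(R^{-3})$. When it holds, (3.1) shows that $Q-Q_{J'}=O(R^{-9})$ for $J'=R^{20}$.

We have

$$Q_{J'}-Q_J=-\eta\sum_{i\ne l}\Theta(y_i,y_l),\qquad\Theta(y,y')=\sum_{J<j\le J'}\frac{\operatorname{Re}(y/y')^j}j.$$

Given $Z$, the mean of this expression is at most $CR\sum_{j\le J'}|\hat\sigma_j|^2/j$ in modulus, which is $o(1)$ by (4.3). By the variance formula for $U$-statistics, its conditional variance is at most

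$$CR\Big(\sum_{j\le J'}|\hat\sigma_j|/j\Big)^2+C\iint\Theta^2\,d\sigma^2.$$

By the Cauchy–Schwarz inequality and (4.3), the first term has limiting mean $O(R^{-1/2}\log R)$. Since $|\Theta|\le C\log(1+1/(J|y-y'|))$, the second has limiting mean $O(J^{-1/2})$ by (4.2). ∎

## 5 The critical window

We can now identify the joint limit of the two quantities in Lemma 2.1.

**Theorem 5.1.** *If $n\to\infty$ and $r/\sqrt{\pi\log n}\to a\in(0,\infty)$, then*

$$\big(u(Y),v(Y)\big)\longrightarrow\Big(\gamma_a,\frac1{\gamma_a+\mathbf e}\Big)\quad\text{in distribution.}$$

*Proof.* The pair is tight by (2.2). We pass to a subsequence along which it has a limit $(u_*,v_*)$, and note that $\mathbb Eu_*\le a$.

Fix $b\in(0,a)$. Let $F\ge0$ be a bounded Lipschitz function on $[0,\infty)^2$, nonincreasing in its first argument and nondecreasing in its second. Write $F(S)=F(u(S),v(S))$. By Lemma 2.1, $F(S)\ge F(Y)$ whenever $S\subset Y$. We shall prove that

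$$\mathbb EF(u_*,v_*)\le\mathbb EF\Big(\gamma_b,\frac1{\gamma_b+\mathbf e}\Big). \tag{5.1}$$

*Step 1: embedding the weighted sample.* Let $\eta=b/R$. Propose independent uniform points of $Z$, and accept a proposal $y$ with probability $(|W|/4m(y))^\eta\le1$. The first $R$ accepted points $y_1,\dots,y_R$ are distributed as in Section 4. Call their set $S$.

We take for $Y$ the set of the first $r$ proposals. This is legitimate because they are distinct outside an event of probability $r^2/n$. Given $Z$, the expected number of acceptances among them is

$$\frac rN\Big(\frac{|W|}4\Big)^\eta\,\Gamma(\eta)\,|\sigma|=\Big(\frac ab+o(1)\Big)R.$$

As $a>b$, we have $S\subset Y$ with probability $1-o(1)$.

*Step 2: $F(Y)$ is asymptotically independent of $Q$.* Let $F_i$ be the value of $F(Y)$ after the proposal that produced $y_i$ has been omitted. If that proposal is not among the first $r$, then $F_i=F(Y)$. Monotonicity and the exact means in (2.2) give

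$$\sum_{i\le R}\mathbb E|F(Y)-F_i|\le Cr\Big(\frac1N+\frac{N}{r(r+1)}\Big)+\frac{Cr^3}n\le C, \tag{5.2}$$

where the final constant is independent of $R$.

Let $\mathcal G$ be generated by $Z$ and the acceptance indicators. Given $\mathcal G$, the proposals are independent, so $y_i$ is independent of $F_i$ and the other $y_l$ jointly. Fix $c_1,\dots,c_J\in\mathbb C$. Let $\zeta_i$ be $R^{-1/2}\operatorname{Re}\sum_jc_jy_i^j$ minus its conditional mean, and let $\zeta=\sum_i\zeta_i$. Then $|\zeta_i|\le CR^{-1/2}$, and by (4.8),

$$\zeta=\operatorname{Re}\sum_jc_jG_j+o(1),\qquad R\,\mathbb E[\zeta_i^2\mid\mathcal G]=\varsigma^2+o(1),\qquad\varsigma^2=\tfrac12\sum_j|c_j|^2.$$

Put $\Psi(x)=\mathbb E[F(Y)e^{\mathrm ix\zeta}]$. Using (5.2) and expanding $e^{\mathrm ix\zeta_i}$, we find, locally uniformly in $x$,

$$\begin{aligned}\Psi'(x)&=\mathrm i\sum_i\mathbb E\big[F_i\,\zeta_i\,e^{\mathrm ix\zeta}\big]+O(R^{-1/2})\\&=-x\sum_i\mathbb E\big[F_i\,e^{\mathrm ix(\zeta-\zeta_i)}\,\mathbb E[\zeta_i^2\mid\mathcal G]\big]+O(R^{-1/2})=-x\varsigma^2\Psi(x)+o(1).\end{aligned}$$

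Hence $\Psi(x)=e^{-\varsigma^2x^2/2}\,\mathbb EF(u_*,v_*)+o(1)$. In other words, under the measure weighted by $F(Y)$, the $G_j$ converge to independent standard complex Gaussians.

By Lemma 4.2, for every $x>0$,

$$\mathbb E\big[F(Y)\min(e^Q,x)\big]=\mathbb EF(u_*,v_*)\,\mathbb E\min(e^{Q_\infty},x)+o(1). \tag{5.3}$$

Here $Q_\infty=-b\sum_{j\ge1}(\mathbf e_j-1)/j$, with independent standard exponentials $\mathbf e_j$. The Weierstrass product for the gamma function gives

$$\mathbb Ee^{Q_\infty}=\prod_{j\ge1}\frac{e^{b/j}}{1+b/j}=\lim_{R\to\infty}\frac{\Gamma(1+b)}{\Gamma(1+b/R)^R}. \tag{5.4}$$

*Step 3: comparison with the solvable law.* By (2.5), (4.1) and Lemma 4.2, there is a constant $\Lambda=\Lambda(R)$ for which the event

$$\mathcal A=\{\text{the }y_i\text{ are distinct and }D_R(W_S)\le\Lambda\}$$

has probability $1-o(1)$. Using (2.5) and then (2.4), we obtain

$$\begin{aligned}\mathbb E\big[|\sigma|^Re^QF(S);\mathcal A\big]&=\Gamma(\eta)^{-R}\,\mathbb E\int F(S)\Big(\frac{|\Delta(y)|^2}{\prod_im(y_i)}\Big)^{\eta}\mathbf 1_{D_R(W_S)\le\Lambda}\,d\nu^{(R)}\\&\le\Gamma(\eta)^{-R}\,R!\;\mathbb E\Big[D_R(w)^{1-\eta}\,F\Big(\frac1{h_{R-1}(w)},h_R(w)\Big);\,D_R(w)\le\Lambda\Big].\end{aligned}$$

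The last integrand is a bounded upper semicontinuous function of $w$. By Lemma 3.3 and (3.3), the upper limit of the right-hand side as $n\to\infty$ is at most

$$\frac{\Gamma(1+b)}{\Gamma(1+\eta)^R}\,\mathbb EF\Big(\gamma_b,\frac1{\gamma_b+\mathbf e}\Big).$$

By Step 1 and (4.8), the left-hand side is at least $\mathbb E[F(Y)\min(e^Q,x)]-o(1)$. Let $n$, $R$ and $x$ tend to infinity, in this order. By (5.3) and (5.4), the constants on the two sides cancel, and we obtain (5.1).

*Step 4: equality.* Let $b\uparrow a$ in (5.1). By Strassen's theorem [21], there is a coupling in which

$$u_*\ge\gamma_a,\qquad v_*\le1/(\gamma_a+\mathbf e).$$

Since $\mathbb Eu_*\le a=\mathbb E\gamma_a$, we must have $u_*=\gamma_a$. Thus $u(Y)\to\gamma_a$ in distribution whenever $r/N\to a$.

We apply this conclusion to order $n+1$ with $r+1$ missing eigenvalues, and denote the corresponding function of $X$ by $u'$. The product $u'v(Y)$ is a deterministic number that tends to one. By (2.2), $d\mu_{k,n}/d\mu_{k,n+1}=(1+o(1))u'/a$. For every continuous $g$ with compact support in $(0,\infty)$, it follows that

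$$\mathbb E\,g(1/v(Y))\longrightarrow\mathbb E[g(\gamma_a)\gamma_a/a]=\mathbb E\,g(\gamma_{a+1}).$$

So $1/v_*$ has the same law as $\gamma_a+\mathbf e$, and the second inequality of the coupling is an equality as well. ∎

### 5.1 Estimating the determinant and the trace

**Theorem 5.2.** *Let $1\le r<n$ and $r/\sqrt{\pi\log n}\to a\in[0,\infty]$, and put $\hat\xi=\mathbb E[\det U\mid X]$. Then*

$$\mathbb E|\det U-\hat\xi|^2=\mathbb E\big|\operatorname{tr}U-\mathbb E[\operatorname{tr}U\mid X]\big|^2\longrightarrow\frac a{1+a},$$

*where the limit is $1$ if $a=\infty$. If $0<a<\infty$, then $\hat\xi$ converges in distribution to the law with density $\frac a\pi(1-|z|^2)^{a-1}$ on the unit disc.*

*If $U$ is instead conditioned on $\det U=\xi$ for an unknown $\xi\in\mathbb T$, the minimax mean square error for estimating $\xi$ from $X$ also tends to $a/(1+a)$.*

*Proof.* Suppose that $0<a<\infty$. By (2.3) and Theorem 5.1,

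$$|\hat\xi|^2\longrightarrow\frac{\mathbf e}{\gamma_a+\mathbf e},$$

which is $\mathrm{Beta}(1,a)$ and has mean $1/(1+a)$. Since $\hat\xi(\omega X)=\omega^n\hat\xi(X)$ for $\omega\in\mathbb T$, the law of $\hat\xi$ is rotation invariant. This gives the density, and (2.3) gives the two errors. For fixed $n$ these errors lie in $[0,1]$ and are nondecreasing in $r$, which settles the cases $a=0$ and $a=\infty$.

Multiplication by $\omega$ maps the law conditioned on $\det U=\xi$ to the law conditioned on $\det U=\omega^n\xi$. The risk of $\hat\xi$ is therefore independent of $\xi$, and a Bayes estimator with constant risk is minimax. ∎

### 5.2 Counting the missing eigenvalues

**Theorem 5.3.** *Let $k=n-r\ge1$, $r\ge1$, and $r/\sqrt{\pi\log n}\to a\in[0,\infty]$. Then*

$$d_{\mathrm{TV}}(\mu_{k,n-1},\mu_{k,n})\longrightarrow\frac{a^ae^{-a}}{\Gamma(a+1)},$$

*where the limit is $1$ if $a=0$ and $0$ if $a=\infty$.*

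*Proof.* By (2.2), the distance is $\mathbb E(1-Nu(Y)/r)_+$. For $0<a<\infty$, this tends to

$$\mathbb E(1-\gamma_a/a)_+=\mathbb P(\gamma_a\le a)-\mathbb P(\gamma_{a+1}\le a)=\frac{a^ae^{-a}}{\Gamma(a+1)}.$$

For fixed $n$ the distance is nondecreasing in $k$, which gives the two extreme cases. ∎

*Remark 5.4.* If $a=\infty$, the whole conditional law of $\det U$ converges weakly to the uniform law, in probability. Indeed, fix $j\ge1$. In the notation of the proof of Lemma 2.1, $|\mathbb E[(\det U)^j\mid X]|$ is the modulus of the determinant of the contraction $\Pi z^j\Pi$ on the range of $\Pi$. Testing this contraction on $\Phi_{r-1}$ bounds the modulus by $(1-h_{r-1+j}/h_{r-1})^{1/2}$. For $0\le i<j$, the ratio $h_{r+i}/h_{r+i-1}$ tends to one in probability under $\mu_{k,n+i}$, by (2.3) and Theorem 5.2. By Theorem 5.3, it also does so under $\mu_{k,n}$.

## 6 Conclusions

We have determined how much of the spectrum of a Haar-distributed unitary matrix can be lost at random before its determinant, its trace and its order become uncertain. All three transitions occur at $r\approx a\sqrt{\pi\log n}$. In this window they are described by one gamma variable of shape $a$ and an independent exponential variable.

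Our proof gives no rate of convergence. It also does not determine the total variation distance between the incomplete spectra of $SU(n)$ and $U(n)$ when $a>0$, which depends on the fine structure of the conditional law of the determinant.

## References

[1] J. Aru, E. Powell, and A. Sepúlveda, *Critical Liouville measure as a limit of subcritical measures*, Electron. Commun. Probab. 24 (2019).

[2] T. Berggren and M. Duits, *Mesoscopic fluctuations for the thinned circular unitary ensemble*, Math. Phys. Anal. Geom. 20 (2017).

[3] O. Bohigas and M. P. Pato, *Missing levels in correlated spectra*, Phys. Lett. B 595 (2004), 171–176.

[4] P. Bourgade, M. Sodin, and O. Zeitouni, *The Paley–Wiener excess and a local law for the Sine$_\beta$ process*, arXiv:2611.12602.

[5] A. I. Bufetov, *The sine-process has excess one*, arXiv:1912.13454.

[6] C. Charlier and T. Claeys, *Thinning and conditioning of the circular unitary ensemble*, arXiv:1604.08399.

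[7] R. Chhaibi and J. Najnudel, *On the circle, $GMC^\gamma=\varprojlim C\beta E_n$ for $\gamma=\sqrt{2/\beta}$ $(\gamma\le1)$*, arXiv:1904.00578.

[8] T. Claeys and G. Glesner, *Determinantal point processes conditioned on randomly incomplete configurations*, arXiv:2112.10642.

[9] P. Diaconis and S. N. Evans, *Linear functionals of eigenvalues of random matrices*, Trans. Amer. Math. Soc. 353 (2001), 2615–2633.

[10] B. Duplantier, R. Rhodes, S. Sheffield, and V. Vargas, *Renormalization of critical Gaussian multiplicative chaos and KPZ relation*, Comm. Math. Phys. 330 (2014), 283–330.

[11] M. Fasi and L. Robol, *Sampling the eigenvalues of random orthogonal and unitary matrices*, arXiv:2009.11515.

[12] S. Ghosh, *Determinantal processes and completeness of random exponentials: the critical case*, Probab. Theory Related Fields 163 (2015), 643–665.

[13] A. J. Harper, *Moments of random multiplicative functions, I: Low moments, better than squareroot cancellation, and critical multiplicative chaos*, Forum Math. Pi 8 (2020).

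[14] J. Junnila and E. Saksman, *Uniqueness of critical Gaussian chaos*, Electron. J. Probab. 22 (2017); arXiv:1506.05099.

[15] G. Lambert and J. Najnudel, *Subcritical multiplicative chaos and the characteristic polynomial of the C$\beta$E*, arXiv:2407.19817.

[16] G. Lambert, J. Najnudel, E. Paquette, and O. Zeitouni, *The mass of the critical C$\beta$E chaos*, arXiv:2611.38764.

[17] M. Nikula, E. Saksman, and C. Webb, *Multiplicative chaos and the characteristic polynomial of the CUE: the $L^1$-phase*, arXiv:1806.01831.

[18] S. Nishigaki, *Eigenphase distributions of unimodular circular ensembles*, arXiv:2401.09045.

[19] E. Powell, *Critical Gaussian multiplicative chaos: a review*, arXiv:2006.13767.

[20] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*, American Mathematical Society, 2005.

[21] V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist. 36 (1965), 423–439.

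[22] C. Webb, *The characteristic polynomial of a random unitary matrix and Gaussian multiplicative chaos – the $L^2$-phase*, arXiv:1410.0939.
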